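\documentclass[journal,draftcls,onecolumn,12pt,twoside]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{dsfont}

\newcommand{\xb}{\boldsymbol{x}}
\newcommand{\yb}{\boldsymbol{y}}
\newcommand{\zb}{\boldsymbol{z}}
\newcommand{\Xb}{\boldsymbol{X}}
\newcommand{\Yb}{\boldsymbol{Y}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TM}{\mathsf{T}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\umax}{u_{\max}}
\newcommand{\wmax}{w_{\max}}

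\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{theoremA}{Theorem A}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Uncomputability of the Reliability Function and of the Mismatched Rate in Source Coding with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-1.5cm}
\begin{abstract}
We prove that no algorithm approximates, to within any fixed additive constant, the reliability function of source coding with decoder side information, or the least rate achievable with a mismatched decoding metric. This holds for memoryless sources and metrics given by strictly positive rational numbers, when the finite alphabets are part of the input. Under the same conditions, the reliability function and the mismatch capacity of discrete memoryless channels cannot be approximated either. Hence none of these quantities has a computable formula valid for all finite alphabets, in the primal or in the dual domain, and no algorithmically generated family of converse bounds is always tight. The proof is a reduction from the undecidability theorem for subgroup tests of Bowen, Chapman, Lubotzky and Vidick. We construct a single-letter weight function whose large codes must describe a finite graph that nearly passes a given test.
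\end{abstract}

\newpage
\section{Introduction}
\label{sec:intro}

Let $(\Xb,\Yb)$ consist of $n$ independent draws from a distribution $P_{XY}$ on a finite set $\Xc\times\Yc$. In source coding with side information \cite{SW}, an encoder $\phi$ sorts the sequences of $\Xc^n$ into $M=\lceil 2^{nR}\rceil$ bins, and a decoder $\psi$ estimates $\Xb$ from its bin and from $\Yb$. Write $p_e(n,R)$ for the least value of $\PP[\psi(\phi(\Xb),\Yb)\neq\Xb]$ over all encoders and decoders. The reliability function is
\begin{equation}
E^\star(R)=\limsup_{n\to\infty}-\frac1n\log p_e(n,R).
\label{eq:rel}
\end{equation}
Gallager's random-coding and sphere-packing bounds \cite{Gal} determine $E^\star(R)$ up to a critical rate. No general formula is known at higher rates. This paper shows that no formula that can be evaluated by an algorithm is correct for all finite alphabets.

\subsection{Expurgated exponent}

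At high rates, Csisz\'ar and K\"orner \cite{CK} improved on random coding with an exponent given in the primal domain, that is, as a minimum over distributions. Dabirnia, Joudeh and Guill\'en i F\`abregas \cite{DJG} recently obtained the same exponent by repeated expurgation. Their expression is in the dual domain, as a supremum over a few parameters, and is easier to evaluate.

Through the link with constant-composition codes \cite{CK,AD}, finding $E^\star(R)$ is closely tied to finding the reliability function of a discrete memoryless channel at low rates. Shannon, Gallager and Berlekamp \cite{SGB} suggested that the multi-letter expurgated exponent might be the answer there. Counterexamples were given in \cite{KTV,DP}, which left open the possibility of some better expression.

\subsection{Mismatched Decoding}

The results of \cite{DJG} also cover a decoder that is fixed in advance. Given a metric $q(x,y)$, it returns the sequence of the received bin that maximizes $q(\xb,\yb)=\prod_{i}q(x_i,y_i)$. Let $p_{e,q}(n,R)$ be the least error probability over encoders, let $E_q^\star(R)$ be its exponent as in \eqref{eq:rel}, and let
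\begin{equation}
R_q^\star=\inf\{R:\ p_{e,q}(n,R)\to0\}
\end{equation}
be the \emph{mismatched rate}. It is known \cite{CHJ,DJG} that
\begin{equation}
R_q^\star\le H_q^{\rm tt}(X|Y)=H(X)-I_q^{\rm LM}(P_X,P_{Y|X}),
\label{eq:LM}
\end{equation}
where the LM rate $I_q^{\rm LM}$ is the least mutual information of a joint distribution that has the marginals of $P_{XY}$ and gives $\log q$ at least the same mean.

The channel counterpart of $R_q^\star$ is the mismatch capacity, whose characterization is a long-standing open problem \cite{SGSM}. Csisz\'ar and Narayan \cite{CN} showed that the LM rate can be improved by coding over blocks of letters, and conjectured that these improvements converge to the capacity. The analogue for stochastic decoders is proved in \cite{MG}. There is a general information-spectrum formula \cite{SB}, which gives no method of evaluation, and there are single-letter converse bounds such as \cite{KG}.

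\subsection{Computability}

A main purpose of a single-letter formula is to make a quantity computable \cite{Kor}. Obstructions are known for channels with memory \cite{EP} and for networks \cite{Li}. For a single memoryless channel, the closest earlier work is that of Boche and Deppe \cite{BD}, who show that the reliability function is not a Turing computable performance function. In their model the channel is given by programs for its real entries, and the algorithm must also find the range of rates on which the function is finite. That range depends on which entries vanish, and this cannot be decided from such programs. In the present paper all entries are positive rational numbers, given exactly, and only a rough estimate is requested.

\subsection{Contribution}

\begin{itemize}
\item In Section \ref{sec:main}, we state that estimating $R_q^\star$, $E_q^\star(R)$ or $E^\star(R)$ to within a fixed additive constant, over all finite alphabets, is at least as hard as the halting problem. The same holds for the mismatch capacity and the channel reliability function. We deduce limitations on converse bounds and on multi-letter versions of \eqref{eq:LM}.

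\item In Section \ref{sec:method}, we turn a local test on finite graphs into a packing problem for one additive weight function. The undecidability itself is imported from the work of Bowen, Chapman, Lubotzky and Vidick on the Aldous--Lyons conjecture \cite{BCLV,BCV}, which builds on $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY}. Our contribution is the reduction. It borrows the dictatorship test with negatively correlated inputs from hardness of approximation \cite{KKMO}, the Friedgut--Kalai--Naor theorem \cite{FKN}, Haemers' rank argument \cite{Hae}, and expander graphs \cite{Fri}.

\item In Sections \ref{sec:proof1} and \ref{sec:proof2}, we realize the weight function first as a decoding metric and then, after a modification, as an approximate Bhattacharyya distance. Section \ref{sec:rigid} proves the rigidity lemma behind the converse.
\end{itemize}

\subsection{Notation}

Logarithms are to base $2$ and rates are in bits. Sequences of $n$ letters are set in bold. The binary field is $\FF$, the Hamming weight of a binary vector is $|\cdot|$, the all-ones vector is $\one$, and $\ind[\cdot]$ is an indicator. A weight or distance on letters is extended to sequences by summation, as in $w(\zb)=\sum_iw(z_i)$. The density of a subset of a finite set is the fraction that it occupies. Permutations act on the right, so $vgh$ is obtained from $v$ by applying $g$ and then $h$. Turing machines are run on the empty input.

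\section{Main Results}
\label{sec:main}

The results below hold for every way of resolving ties in the mismatched decoder, including counting them as errors. They also hold with $\liminf$ in place of $\limsup$ in \eqref{eq:rel}. The alphabets that we construct grow with the Turing machine $\TM$ and with the gap $\Gamma$.

\subsection{Mismatched Decoding}

\begin{definition}
A source, channel or metric is \emph{positive rational} if its alphabets are finite and all its entries are strictly positive rational numbers. It is presented to an algorithm as a table of fractions.
\end{definition}

\begin{theorem}
\label{th:mis}
There is an algorithm that, given a Turing machine $\TM$ and an integer $\Gamma\ge1$, outputs a positive rational source $P_{XY}$, a positive rational metric $q$ and a positive integer $R_0$ with the following properties.
\begin{enumerate}
\item If $\TM$ halts, then $R_q^\star\le R_0$, and $E_q^\star(R)\ge\Gamma$ for all $R\ge R_0$.
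\item If $\TM$ does not halt, then $p_{e,q}(n,R)\to1$ for all $R<R_0+\Gamma$. In particular, $E_q^\star(R)=0$ at these rates and $R_q^\star\ge R_0+\Gamma$.
\end{enumerate}
Here $X$ is uniform on a space $\FF^K$, $Y$ is obtained from $X$ through a $2^K$-ary symmetric channel, and $\log q(x,y)$ is an integer that depends only on $x+y$.
\end{theorem}

\begin{proof}
Section \ref{sec:method} constructs a weight function from $\TM$ and $\Gamma$ (Proposition \ref{pr:core}). Section \ref{sec:proof1} analyzes the associated decoder.
\end{proof}

The proof applies without change to every side-information channel with small enough symbol error probability, including $Y=X$, and to every metric in a neighborhood of $q$. Thus the difficulty does not come from a discontinuity at the chosen channel or metric.

\subsection{Optimal Decoding}

With the optimal decoder the least achievable rate is $H(X|Y)$, which is computable. The difficulty reappears in the exponent.

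\begin{theorem}
\label{th:rel}
There is an algorithm that, given a Turing machine $\TM$ and an integer $\Gamma\ge1$, outputs a positive rational source $P_{XY}$ with $X$ uniform, and positive integers $R_0$ and $e_0$ with $R_0+\Gamma<\log|\Xc|$, such that:
\begin{enumerate}
\item if $\TM$ halts, then $E^\star(R)\ge e_0+\Gamma$ for all $R\ge R_0$;
\item if $\TM$ does not halt, then $E^\star(R)\le e_0$ for all $R<R_0+\Gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
This follows from Proposition \ref{pr:core} by the construction in Section \ref{sec:proof2}.
\end{proof}

The two cases are separated on the whole interval $[R_0,R_0+\Gamma)$. The exponent is finite there in both cases, since the source is positive and some bin holds two sequences.

\subsection{Channel coding}

For a discrete memoryless channel $W$, let $C_q(W)$ be the supremum of the rates at which the average error probability of maximum-metric decoding can be made to vanish. Let $E_W^\star(R)$ be the exponent, defined as in \eqref{eq:rel}, of the least average error probability of codes with $\lceil2^{nR}\rceil$ messages under optimal decoding.

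\begin{theorem}
\label{th:ch}
From $\TM$ and $\Gamma$ one can compute positive rational channels $W$ and $W'$, a positive rational metric $q$ and positive integers $r$ and $e_0$ such that:
\begin{enumerate}
\item if $\TM$ halts, then $C_q(W)\ge r+\Gamma$, and $E_{W'}^\star(R)\ge e_0+\Gamma$ for $0<R\le r+\Gamma$;
\item if $\TM$ does not halt, then $C_q(W)\le r$, and $E_{W'}^\star(R)\le e_0$ for $R>r$.
\end{enumerate}
\end{theorem}

\begin{proof}
The channels are the side-information channels of Theorems \ref{th:mis} and \ref{th:rel}. The bounds are proved together with those theorems.
\end{proof}

\subsection{Formulas and bounds}

In the next two corollaries, a \emph{limit} is any one of $R_q^\star$, $E_q^\star(R)$, $E^\star(R)$, $C_q(W)$ and $E_W^\star(R)$. An \emph{instance} consists of positive rational data and, where needed, an integer rate at which the limit is finite.

\begin{corollary}
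\label{cor:approx}
For each limit and each constant $c>0$, no algorithm returns a number within $c$ of the limit on every instance.
\end{corollary}

\begin{proof}
Take $\Gamma>2c$ in the relevant theorem, and use the rate $R_0$ for sources and $r+\Gamma$ for channels. The estimate would decide whether $\TM$ halts.
\end{proof}

This rules out every general formula that can be evaluated to a prescribed accuracy. An example is a finite nesting of maxima and minima of entropy expressions over probability simplices, with any number of letters and auxiliary variables, provided that these numbers and the auxiliary alphabet sizes are computable from the instance. For converse bounds, even an unbounded search does not help.

\begin{corollary}
\label{cor:conv}
Fix a limit. Suppose that an algorithm prints, for each instance, a finite or infinite list of valid rational converse bounds, meaning lower bounds for $R_q^\star$ and upper bounds for the other limits. Then for every $c>0$ there is an instance on which all the printed bounds are more than $c$ away from the limit.
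\end{corollary}

\begin{proof}
Suppose not, and consider $R_q^\star$. Apply Theorem \ref{th:mis} with $\Gamma>c$. A bound greater than $R_0$ is printed if and only if $\TM$ does not halt. The non-halting machines would then be recursively enumerable, which they are not. The other limits are treated in the same way.
\end{proof}

Finally, let $H_{q,\ell}$ be $1/\ell$ times the rate \eqref{eq:LM} of the $\ell$-fold product source and metric. Coding over blocks of $\ell$ letters shows that $H_{q,\ell}\ge R_q^\star$.

\begin{corollary}
For every $c>0$, there is no computable function $\ell_0(P_{XY},q)$ such that $\min_{\ell\le\ell_0}H_{q,\ell}\le R_q^\star+c$ for all positive rational $P_{XY}$ and $q$.
\end{corollary}

\begin{proof}
On the instances of Theorem \ref{th:mis}, each LM rate is a minimum of mutual information over a rational polytope, so it is computable to any accuracy. Such a function $\ell_0$ would therefore give $R_q^\star$ to within $c+1$ on these instances. With $\Gamma>2c+2$, this would decide halting.
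\end{proof}

This is compatible with the Csisz\'ar--Narayan conjecture, which asserts convergence but no speed of convergence.

\section{Reduction method}
\label{sec:method}

All three theorems come from the following packing statement.

\begin{proposition}
\label{pr:core}
From $\TM$ and $\Gamma$ one can compute positive integers $K$ and $r$ with $r+\Gamma<K$, and a nonzero function $w:\FF^K\to\mathbb Z$ with $w(0)=0$, such that:
\begin{enumerate}
\item if $\TM$ halts, then for all large $n$ there is an $\FF$-linear code $\Cc\subseteq(\FF^K)^n$ of dimension at least $(r+\Gamma)n$ with $w(\zb)\ge n$ for every nonzero $\zb\in\Cc$;
\item if $\TM$ does not halt, then for every $n$, every set of at least $2^{rn}$ sequences in $(\FF^K)^n$ contains $\xb$ and $\xb'$ with $w(\xb+\xb')\le-n/K$.
\end{enumerate}
\end{proposition}

We first put the undecidable problem in the form of a test on edge-colored graphs. A graph then gives a code: write one message bit on each vertex, and list for each vertex the bits found at the ends of certain short walks. We design a weight that vanishes on this code when the graph passes the test, and that forces any code using enough of the possible messages to have nearly this form. The last step prevents a code from gaining rate in any other way.

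\subsection{Subgroup Tests}

We use the following result, which combines the main theorem of \cite{BCV} with the passage from tailored games to subgroup tests in \cite{BCLV}.

\begin{theoremA}[\cite{BCLV,BCV}]
From $\TM$ one can compute a finite set $S_0$, a nonempty finite set $\Gc_0$ of words in the elements of $S_0$ and their inverses, a family $\Fc$ of subsets of $\Gc_0$, and a rational $\lambda>0$, with the following property. Given a nonempty finite set $V$ and a permutation of $V$ for each element of $S_0$, call $v\in V$ bad if $\{g\in\Gc_0:vg=v\}\in\Fc$. If $\TM$ halts, there is such an action with no bad point. Otherwise every such action has at least $\lambda|V|$ bad points.
\end{theoremA}

In \cite{BCLV}, a test draws one of finitely many conditions of this kind at random. The form above follows by calling a point bad if it fails any condition of positive probability.

For a finite set $S$ of colors, an \emph{$S$-graph} is a nonempty finite set $\Omega$ with a fixed-point-free involution $v\mapsto vs$ for each $s\in S$. The pairs $\{v,vs\}$ are its \emph{$s$-edges}. A \emph{clause} is a nonempty finite set of words over $S$. Given a family of clauses, a vertex $v$ is \emph{satisfied} if each clause contains a word $g$ with $vg=v$.

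\begin{lemma}
\label{lem:graph}
From $\TM$ one can compute $S$, a finite family $\Kc$ of clauses and a rational $\lambda>0$ such that the following holds. If $\TM$ halts, some $S$-graph has all its vertices satisfied. Otherwise every $S$-graph $\Omega$ has at least $\lambda|\Omega|$ unsatisfied vertices.
\end{lemma}

\begin{proof}
Start from Theorem A. Let $S_1$ consist of $S_0$ and new symbols $b_{g,1},b_{g,2}$ for $g\in\Gc_0$. The colors are one symbol $j$ and two symbols $a',a''$ for each $a\in S_1$. In words, $a$ stands for $a'a''$ and $a^{-1}$ for $a''a'$. These act as mutually inverse permutations on any $S$-graph. The clauses are
\begin{align}
&\{jgjg^{-1}\},\qquad \{b_{g,l},\ b_{g,l}\,j\}, &&g\in\Gc_0,\ l=1,2,\label{eq:cl1}\\
&(\Gc_0\setminus F)\cup\{b_{g,l}\,g\,b_{g,l}^{-1}g^{-1}j:\ g\in F,\ l=1,2\}, &&F\in\Fc.\label{eq:cl2}
\end{align}

Suppose that a vertex $v$ meets the clauses \eqref{eq:cl1} and that $F=\{g\in\Gc_0:vg=v\}$ belongs to $\Fc$. Take $g\in F$ and $b=b_{g,l}$. By \eqref{eq:cl1}, $g$ also fixes $vj$, and $vb\in\{v,vj\}$. Hence $g$ fixes $vb$, and $vbgb^{-1}g^{-1}j=vj\ne v$. So $v$ fails the clause \eqref{eq:cl2} of $F$. Every bad point is therefore unsatisfied, which proves the second assertion.

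Now let $V$ be an action with no bad point. Cycles are $3$-colorable, so for each $g\in\Gc_0$ there is a map $(\chi_{g,1},\chi_{g,2}):V\to\FF^2$ that takes different values at $v$ and $vg$ whenever $vg\neq v$. On $V\times\FF$, let $S_0$ act on the first coordinate, let $j$ add $1$ to the second, and let $b_{g,l}$ add $\chi_{g,l}(v)$ to the second. The clauses \eqref{eq:cl1} hold everywhere. The word $b_{g,l}\,g\,b_{g,l}^{-1}g^{-1}j$ fixes the points above $v$ exactly when $\chi_{g,l}(v)\ne\chi_{g,l}(vg)$. For each $F\in\Fc$, either some $g\in\Gc_0\setminus F$ fixes $v$ or some $g\in F$ moves it, so \eqref{eq:cl2} holds too.

Every permutation of a finite set is a product of two permutations whose squares are the identity. Factor each $a\in S_1$ in this way. On $\Omega=(V\times\FF)\times\FF$, let $a'$ and $a''$ act by these factors while also flipping the last bit, and let $j$ leave the last bit alone. This is an $S$-graph in which every vertex is satisfied.
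\end{proof}

\subsection{From Graphs to Weights}

Let $\Gc$ be the set of all prefixes of the words in the clauses, including the empty word $e$. The set of \emph{tracks} $\Tc$ consists of $\Gc$ and one further symbol $[s]$ for each $s\in S$. Put $k=|\Tc|$. For even $N$, an \emph{array} is a family $z=(z^t)_{t\in\Tc}$ of vectors in $\FF^N$, and $z^e$ is its \emph{base}. The $N$ coordinates are called \emph{slots}. They are paired as $\{1,2\},\{3,4\},\dots$, and $i^*$ is the partner of slot $i$.

Assign to the tracks the distinct coefficients $c_t=(k+1)^k+(k+1)^l$, $0\le l<k$, and to the colors the distinct coefficients $c'_s=(2k+1)^l$, $0\le l<|S|$. For integers $n_t$ and $n'_s$, we then have
\begin{align}
n_t\ge0\ \text{for all }t,\quad \sum_tc_t(n_t-1)=0&\quad\Longrightarrow\quad n_t=1\ \text{for all }t,\label{eq:digits1}\\
|n'_s|\le2k\ \text{for all }s,\quad \sum_sc'_sn'_s=0&\quad\Longrightarrow\quad n'_s=0\ \text{for all }s.\label{eq:digits2}
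\end{align}
In \eqref{eq:digits1}, the bound $\sum_tc_t<(k+1)^{k+1}$ forces $\sum_tn_t\le k$, and one compares digits in base $k+1$. In \eqref{eq:digits2}, the first nonzero $n'_s$ would have to be divisible by $2k+1$.

Define
\begin{align}
U_1(z)&=\sum_{t\in\Tc}c_t\big(|z^t|-|z^e|\big),\\
U_2(z)&=\sum_{gs\in\Gc}c'_s\sum_{i=1}^N\Big(\ind\big[z^g(i)\ne z^{gs}(i)\big]-\ind\big[z^{[s]}(i)\ne z^{[s]}(i^*)\big]\Big),\\
U_3(z)&=\sum_{\kappa\in\Kc}\sum_{i=1}^N\ind\big[z^g(i)\neq z^e(i)\ \text{for all }g\in\kappa\big],
\end{align}
where $gs$ runs over the nonempty words of $\Gc$ and $s$ is the last letter. The three terms will force, in turn, that tracks are permuted copies of the base, that they follow walks in a graph, and that the graph meets the clauses. For a positive integer $\Lambda$, put
\begin{equation}
U=\Lambda^2U_1+\Lambda(U_2-U_3).
\end{equation}

\begin{lemma}[Rigidity]
\label{lem:rigid}
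From $S$, $\Kc$ and $\lambda$ one can compute $\Lambda$ with the following property. If $\TM$ does not halt, then for no even $N$ is there a map $f$ from $\FF^N$ to arrays such that $f(\xi)$ has base $\xi$ for every $\xi$ and
\begin{equation}
\EE\,U\big(f(\xi)+f(\xi+\zeta)\big)\ge-N\qquad\text{for all }\zeta\in\FF^N,
\label{eq:hyp}
\end{equation}
where the expectation is over uniform $\xi$.
\end{lemma}

The proof is in Section \ref{sec:rigid}. Fix this $\Lambda$. The weight $U$ is a sum, over the $N/2$ pairs of slots, of a single integer-valued function of $2k$ bits that vanishes at zero. Let the integer $\umax\ge1$ bound the absolute value of that function, and put $\gamma=(8\umax)^{-2}$.

\begin{lemma}
\label{lem:inner}
If $\TM$ halts, then for some even $N_0$ there is an $N_0$-dimensional linear space of arrays with $N_0$ slots and distinct bases on which $U$ vanishes. If $\TM$ does not halt, then every set of arrays with $N$ slots and at least $2^{(1-\gamma)N}$ different bases contains $x$ and $x'$ with $U(x+x')<-N/2$.
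\end{lemma}

\begin{proof}
If $\TM$ halts, take an $S$-graph with all vertices satisfied. It has an even number $N_0$ of vertices, which we identify with the slots. Put $\tau_g(i)=ig$ for $g\in\Gc$. Let $\tau_{[s]}$ be a permutation that maps the pairs $\{i,i^*\}$ onto the $s$-edges. Consider the arrays $z^t=\xi\circ\tau_t$, for $\xi\in\FF^{N_0}$. All tracks have the same weight, so $U_1=0$. Each of the two indicators in $U_2$ sums over $i$ to twice the number of $s$-edges on which $\xi$ is not constant, so $U_2=0$. Every vertex is satisfied, so $U_3=0$.

Suppose now that $\TM$ does not halt, and that a set of arrays has $U(x+x')\ge-N/2$ for all its pairs, although its set of bases $\Ac$ has density at least $2^{-\gamma N}$. Let $\mu$ be the mean Hamming distance from a uniform $\xi$ to $\Ac$. The bounded differences inequality \cite{McD} gives $\PP[\xi\in\Ac]\le\exp(-2\mu^2/N)$, so $\mu\le N\sqrt\gamma$. Define $f(\xi)$ by taking an array of the set whose base is nearest to $\xi$ and overwriting that base with $\xi$. Changing one bit changes $U$ by at most $2\umax$. The left side of \eqref{eq:hyp} is therefore at least $-N/2-4\umax\mu\ge-N$, contrary to Lemma \ref{lem:rigid}.
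\end{proof}

\subsection{Controlling the Rate}

Lemma \ref{lem:inner} bounds the number of bases. A code could still keep the base constant and carry its message in the other tracks. We prevent this by attaching to each letter a switch that can turn the weight off. For even $\ell$ and $\sigma\in\FF^\ell$, let
\begin{equation}
Q(\sigma)=\sigma(1)\sigma(2)+\sigma(3)\sigma(4)+\dots+\sigma(\ell-1)\sigma(\ell)\in\FF.
\end{equation}

\begin{lemma}
\label{lem:switch}
Let $\Ac,\Bc\subseteq(\FF^\ell)^n$ have densities $\alpha,\beta>0$. There are $\boldsymbol a\in\Ac$ and $\boldsymbol b\in\Bc$ such that $Q(a_i+b_i)=0$ for at most $\big(4n+2\log\frac1{\alpha\beta}\big)/\ell$ positions $i$.
\end{lemma}

\begin{proof}
The matrix $\big((-1)^{Q(a+b)}\big)_{a,b}$ has orthogonal rows, and hence norm $2^{\ell/2}$. So any two subsets of $\FF^\ell$, each of size greater than $2^{\ell/2}$, contain elements $a$ and $b$, respectively, with $Q(a+b)=1$. This is Lindsey's lemma; see \cite{CG}.

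Call a letter heavy for $\Ac$ if its set of continuations in $\Ac$ has density at least $\alpha/2$, and likewise for $\Bc$. If both sets have more than $2^{\ell/2}$ heavy letters, choose heavy $a_1$ and $b_1$ with $Q(a_1+b_1)=1$. Passing to their continuations multiplies the product of the densities by at least $1/4$.

Otherwise one set, say $\Ac$, has at most $2^{\ell/2}$ heavy letters. These begin at least half of its sequences, so some $a_1$ has continuations of density at least $2^{\ell/2}\alpha/2$. Choose $b_1$ with continuations of density at least $\beta$.

Repeat this at all $n$ positions. The final densities equal $1$. If the second case occurred $n'$ times, then $\alpha\beta\,4^{-n}2^{\ell n'/2}\le1$, which is the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:core}]
Choose an even integer $m$ with
\begin{equation}
\gamma m\ge\Gamma+6+4\log(m^2+2),\qquad m\ge272k\umax+2.
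\label{eq:m}
\end{equation}
A letter is a tuple $z=(a,\sigma_0,\dots,\sigma_4)$, where $a$ is an array with $m$ slots and $\sigma_j\in\FF^{m^2}$. Thus $K=km+5m^2$. The \emph{head} of the letter is $(a^e,\sigma_0)$, and it has $h=m+m^2$ bits. Put $r=h-3-\Gamma$, so that $0<r$ and $r+\Gamma<K$. Define
\begin{equation}
w_0(z)=\begin{cases}
U(a)&\text{if }Q(\sigma_0)=1,\\
16m\umax&\text{if }Q(\sigma_0)=0\text{ and }Q(\sigma_j)=1\text{ for some }j\ge1,\\
0&\text{otherwise,}
\end{cases}
\end{equation}
and then
\begin{equation}
w_1(z)=w_0(z)+\ind[(a^e,\sigma_0)\ne0],\qquad w(z)=2h\,w_1(z)-\ind[z\ne0].
\end{equation}
Note that $|U(a)|\le m\umax$. The arrays in a sequence of $n$ letters concatenate to an array with $mn$ slots, called its \emph{data}. The value of $U$ on the data is $\sum_iU(a_i)$.

\emph{Halting case.} For all large $n$ there is a $4$-regular graph on $\{1,\dots,n\}$ whose second largest adjacency eigenvalue is at most $7/2$ \cite{Fri}. For a set of vertices $I$, write $s(I)=\min\{|I|,n-|I|\}$. At least $(4-\frac72)|I|(n-|I|)/n\ge s(I)/4$ edges leave $I$. Hence at least $s(I)/16$ vertices outside $I$ have a neighbor in $I$.

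Let $\Cc_0$ consist of the following sequences. The data are $\lfloor mn/N_0\rfloor$ arrays from the space in Lemma \ref{lem:inner}, followed by zeros. The components $\sigma_0$ are arbitrary. For $1\le j\le4$, the component $\sigma_j$ at position $i$ repeats $\sigma_0$ from the $j$-th neighbor of $i$. This is a linear space of dimension at least $hn-N_0$, whose members are determined by their heads.

Take $\zb\in\Cc_0$, and let $I$ be the set of positions where $Q(\sigma_0)=1$. Since $\sum_iU(a_i)=0$, we have $\sum_{i\in I}U(a_i)\ge-m\umax s(I)$. Every position outside $I$ with a neighbor in $I$ contributes $16m\umax$. Therefore $w_0(\zb)\ge0$.

At most $2^n\cdot2^n$ members of $\Cc_0$, including zero, have fewer than $n/h$ nonzero heads. Impose $2n$ independent uniformly random parity checks. The expected number of nonzero survivors among these members is less than one. Hence for $n\ge N_0$ there is a subspace $\Cc$ of dimension at least $(h-3)n=(r+\Gamma)n$ in which every nonzero $\zb$ has at least $n/h$ nonzero heads. For such $\zb$, we get $w(\zb)\ge2n-n=n$.

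\emph{Non-halting case.} Suppose that a set of at least $2^{rn}$ sequences has $w(\xb+\xb')>-n/K$ for all its pairs. At most $2^{2n}$ sequences differ from a given one in fewer than $n/K$ letters. Greedy selection thus leaves a subset $\Cc$ of size at least $2^{(r-2)n}$, any two members of which differ in at least $n/K$ letters. By the definition of $w$,
\begin{equation}
w_1(\xb+\xb')>0\qquad\text{for all distinct }\xb,\xb'\in\Cc.
\label{eq:pos}
\end{equation}

Consider the members of $\Cc$ with a given sequence of heads. In the sum of any two distinct ones, \eqref{eq:pos} forces $Q(\sigma_j)=1$ at some position and for some $j\ge1$. The matrix over $\FF$ indexed by these members, with entries
\begin{equation}
\prod_{i=1}^n\prod_{j=1}^4\big(1+Q(\sigma_{j,i}+\sigma'_{j,i})\big),
\end{equation}
is therefore an identity matrix. Each factor is the sum of $1+Q(\sigma_{j,i})$, $Q(\sigma'_{j,i})$ and $m^2$ bilinear monomials. On expanding the product, we see that the rank is at most $(m^2+2)^{4n}$, and this bounds the number of such members. By \eqref{eq:m}, the number of different head sequences in $\Cc$ is at least
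\begin{equation}
2^{(h-5-\Gamma)n}(m^2+2)^{-4n}\ge2\cdot2^{(h-\gamma m)n}.
\end{equation}

Call $\xi\in\FF^{mn}$ \emph{rich} if the $\sigma_0$-sequences that occur in $\Cc$ together with base $\xi$ have density at least $2^{-\gamma mn}$. The other bases account for at most $2^{(h-\gamma m)n}$ head sequences, so at least $2^{(1-\gamma)mn}$ bases are rich. There are $2^{(k-1)mn}$ arrays with a given base. For each rich $\xi$ we can therefore fix data $x(\xi)$, with base $\xi$, that occur in $\Cc$ with a set of $\sigma_0$-sequences of density at least $2^{-kmn}$.

Lemma \ref{lem:inner} gives rich bases $\xi\ne\xi'$ with $U(x(\xi)+x(\xi'))<-mn/2$. By Lemma \ref{lem:switch}, there are $\xb,\xb'\in\Cc$ with these data whose sum has $Q(\sigma_0)=0$ at no more than $(4n+4kmn)/m^2\le8kn/m$ positions. At each such position, $w_0$ exceeds $U$ by at most $17m\umax$. Elsewhere the two agree. Using \eqref{eq:m}, we obtain
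\begin{equation}
w_1(\xb+\xb')<-\frac{mn}2+136k\umax n+n\le0,
\end{equation}
which contradicts \eqref{eq:pos}.
\end{proof}

\section{Conclusions}

Over general finite alphabets, the exponents and the rate derived in \cite{DJG} cannot be refined into computable expressions that are always exact, or always within a constant of the truth. The obstruction is present for strictly positive memoryless models with one encoder and one decoder, and it applies equally to channel coding. Our alphabets are very large, and the gaps are additive. The results do not address binary or other fixed alphabets, the approximation of $R_q^\star$ or $E^\star(R)$ within a constant factor, or the computability of the zero-error capacity of a graph.

\section{Proof of Theorem \ref{th:mis}}
\label{sec:proof1}

Take $K$, $r$ and $w$ from Proposition \ref{pr:core}, and put
\begin{equation}
\wmax=\max_z|w(z)|,\qquad \delta=\frac1{4K\wmax},\qquad p=2^{-(\Gamma+1)/\delta},\qquad R_0=K-r-\Gamma.
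\end{equation}
Let $\Xc=\Yc=\FF^K$, and let $X$ be uniform. The algorithm outputs the source given by the symmetric channel $W$ with $W(x|x)=1-p$, and the metric $q(x,y)=2^{-w(x+y)}$. We use only that, for all $x$ and $y$,
\begin{equation}
W(x|x)\ge1-p,\qquad|\log q(x,y)+w(x+y)|\le\frac1{16K}.
\end{equation}

Say that $\yb$ is \emph{near} $\xb$ if they differ in at most $\delta n$ letters. Given any input, the output fails to be near it with probability at most $2^np^{\delta n}=2^{-\Gamma n}$. The quantity $w(x'+y)-w(x+y)-w(x+x')$ vanishes when $y=x$, and its absolute value never exceeds $3\wmax$. Thus, for $\yb$ near $\xb$ and any $\xb'$,
\begin{equation}
\left|\log\frac{q(\xb,\yb)}{q(\xb',\yb)}-w(\xb+\xb')\right|\le3\wmax\delta n+\frac n{8K}<\frac nK.
\label{eq:near}
\end{equation}

Suppose that $\TM$ halts, and use the cosets of the code $\Cc$ in Proposition \ref{pr:core} as bins. There are at most $2^{nR_0}$ of them. If $\yb$ is near $\xb$, then by \eqref{eq:near} the metric of $\xb$ is strictly greater than that of every other sequence in its bin. Hence $p_{e,q}(n,R)\le2^{-\Gamma n}$ for $R\ge R_0$ and all large $n$. Using $\Cc$ as a channel code gives $C_q(W)\ge r+\Gamma$.

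Suppose that $\TM$ does not halt, and fix any encoder. Call $\xb$ \emph{viable} if it maximizes the metric in its bin for some $\yb$ near $\xb$. By \eqref{eq:near}, two viable sequences in one bin satisfy $w(\xb+\xb')>-n/K$. Each bin thus holds fewer than $2^{rn}$ viable sequences, and the probability of correct decoding is at most
\begin{equation}
2^{-\Gamma n}+M2^{(r-K)n}.
\end{equation}
This tends to zero for $R<K-r=R_0+\Gamma$.

For a channel code with $M$ messages, the same argument gives fewer than $2^{rn}$ distinct viable codewords. The probabilities of correct decoding of messages that share a codeword add up to at most one. The average probability of correct decoding is therefore at most $2^{-\Gamma n}+2^{rn}/M$, and so $C_q(W)\le r$. This proves Theorem \ref{th:mis} and the assertions on $C_q(W)$ in Theorem \ref{th:ch}.

\section{Proof of Theorem \ref{th:rel}}
\label{sec:proof2}

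A Bhattacharyya distance is nonnegative, whereas $w$ has both signs. We add a constant to $w$, and we append tags so that any two codewords collect this constant at almost every position. With $K$, $r$, $w$ and $\wmax$ as before, put
\begin{equation}
\Delta=3\wmax,\qquad K'=2\Delta(K+1),\qquad L=K+K'.
\end{equation}
On $\Xc=\FF^K\times\FF^{K'}$, define
\begin{equation}
d(z,t)=w(z)+\Delta\,\ind[(z,t)\ne0].
\end{equation}
Then $d(0)=0$, and $1\le d\le2\Delta-1$ on nonzero letters.

If $\TM$ halts, choose a uniformly random linear map from the code in Proposition \ref{pr:core} to $(\FF^{K'})^n$, and use its values as tags. A given nonzero codeword receives at least $n/(2\Delta)$ zero tags with probability at most $2^n2^{-K'n/(2\Delta)}=2^{-Kn}$. There are fewer than $2^{Kn}$ nonzero codewords, so for some map this happens to none of them. For all large $n$ we obtain a linear code $\Cc'\subseteq\Xc^n$ with
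\begin{equation}
2^{(r+\Gamma)n}\le|\Cc'|\le2^{Kn},\qquad d(\zb)\ge\Big(\Delta+\frac12\Big)n\quad\text{for all nonzero }\zb\in\Cc'.
\label{eq:far}
\end{equation}

If $\TM$ does not halt, any list of at least $2^{rn}$ sequences in $\Xc^n$ has two entries with
\begin{equation}
d(\xb+\xb')\le\Delta n.
\label{eq:close}
\end{equation}
Indeed, either two entries agree once the tags are removed, or Proposition \ref{pr:core} applies to the untagged sequences.

Let $\Yc$ be the family of subsets of $\Xc$ with one or two elements, so that $|\Yc|\le2^{2L}$. Put $B=2(L+1+\Gamma)$, and define
\begin{equation}
W'(y|x)=\begin{cases}2^{-Bd(x+x')}&\text{if }y=\{x,x'\}\text{ with }x'\ne x,\\ 2^{-4B\Delta}&\text{if }x\notin y.\end{cases}
\end{equation}
For each $x$, these entries add up to at most $2^{2L-B}<1$. Assign the remaining mass to $y=\{x\}$. The source has uniform $X$ and side-information channel $W'$, and we set $R_0=L-r-\Gamma$ and $e_0=B\Delta$.

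For $x\ne x'$, the output $\{x,x'\}$ has probability $2^{-Bd(x+x')}$ under both inputs. Every other output omits $x$ or $x'$. Together, those outputs contribute at most $2^{2L-2B\Delta}\le2^{-Bd(x+x')}$ to the Bhattacharyya coefficient. Taking products over positions gives
\begin{align}
\sum_{\yb}\sqrt{W'(\yb|\xb)W'(\yb|\xb')}&\le2^{n-Bd(\xb+\xb')},\label{eq:bhat}\\
\sum_{\yb}\min\{W'(\yb|\xb),W'(\yb|\xb')\}&\ge2^{-Bd(\xb+\xb')}.\label{eq:overlap}
\end{align}

Suppose that $\TM$ halts. Use the cosets of $\Cc'$, of which there are at most $2^{nR_0}$, with maximum likelihood decoding. By the union bound, \eqref{eq:far} and \eqref{eq:bhat}, every source sequence has error probability at most
\begin{equation}
2^{(K+1)n}\,2^{-B(\Delta+1/2)n}\le2^{-(e_0+\Gamma)n}.
\end{equation}
The same bound holds for $\Cc'$ and its subsets, used as channel codes.

Suppose that $\TM$ does not halt, and let $R<R_0+\Gamma=L-r$. In each bin of an arbitrary encoder, remove disjoint pairs satisfying \eqref{eq:close} until fewer than $2^{rn}$ sequences remain. The unpaired sequences have density at most $M2^{(r-L)n}$, which is below $1/2$ for large $n$. By \eqref{eq:overlap}, the two conditional error probabilities of each pair add up to at least $2^{-e_0n}$, whatever the decoder. Hence
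\begin{equation}
p_e(n,R)\ge\tfrac14\,2^{-e_0n}.
\end{equation}
Pairing the messages of a channel code of rate greater than $r$ gives the same bound for large $n$. This proves Theorem \ref{th:rel} and completes the proof of Theorem \ref{th:ch}.

\section{Proof of Lemma \ref{lem:rigid}: Rigidity}
\label{sec:rigid}

We use the Friedgut--Kalai--Naor theorem \cite{FKN}, in the form stated in \cite[Sec.~2.5]{OD}. For $\varphi:\FF^N\to\{\pm1\}$ and $I\subseteq\{1,\dots,N\}$, let $\hat\varphi(I)=\EE\big[\varphi(\xi)(-1)^{\sum_{v\in I}\xi(v)}\big]$, and put
\begin{equation}
\epsilon(\varphi)=\sum_{|I|\ne1}\hat\varphi(I)^2.
\end{equation}
The theorem says that $\varphi$ differs from some function $\pm(-1)^{\xi(v)}$ with probability at most $C_0\epsilon(\varphi)$, where $C_0$ is an absolute constant. We fix an integer value for $C_0$.

Suppose that $f$ satisfies \eqref{eq:hyp}, and put $\theta=1/\Lambda$. We construct an $S$-graph on $N$ vertices with $O(\theta N)$ unsatisfied vertices. Every constant implied by $O(\cdot)$ can be computed from $S$, $\Kc$ and $C_0$, and does not depend on $\Lambda$, $N$, $f$ or $\zeta$. A computable choice of $\Lambda$ then makes the number of unsatisfied vertices smaller than $\lambda N$, which by Lemma \ref{lem:graph} is impossible if $\TM$ does not halt.

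Write $D=U_2-U_3$. For a function $F$ on arrays, write $\bar F(\zeta)=\EE\,F(f(\xi)+f(\xi+\zeta))$. The hypothesis reads
\begin{equation}
\bar U_1(\zeta)+\theta\bar D(\zeta)\ge-\theta^2N\qquad\text{for all }\zeta.
\label{eq:r0}
\end{equation}
Since $|D|=O(N)$, it implies
\begin{equation}
\bar U_1(\zeta)\ge-O(\theta N)\qquad\text{for all }\zeta.
\label{eq:r1}
\end{equation}

\emph{Step 1: Each entry is close to one bit of the base.}
Let $\varphi_{t,i}(\xi)=(-1)^{f(\xi)^t(i)}$. Give $\zeta$ independent entries, each equal to $1$ with probability $3/4$. By Fourier expansion,
\begin{equation}
\PP\big[\varphi_{t,i}(\xi)\ne\varphi_{t,i}(\xi+\zeta)\big]=\sum_I\hat\varphi_{t,i}(I)^2\,\frac{1-(-1/2)^{|I|}}2\le\frac34-\frac3{16}\,\epsilon(\varphi_{t,i}),
\end{equation}
because the squared coefficients sum to one and $(-1/2)^{|I|}\ge-1/8$ for $|I|\ne1$. On the base track the probability is exactly $3/4$. Averaging \eqref{eq:r1} over $\zeta$ gives $\sum_{t,i}\epsilon(\varphi_{t,i})=O(\theta N)$.

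By the Friedgut--Kalai--Naor theorem, there are maps $\tau_t$ from slots to slots, with $\tau_e$ the identity, such that $f(\xi)^t(i)$ equals $\xi(\tau_t(i))$ plus a constant depending on $(t,i)$, except at $O(\theta N)$ entries on average. Let $\mathsf L\zeta$ be the array with tracks $\zeta\circ\tau_t$. The constants cancel in $f(\xi)+f(\xi+\zeta)$, and both $\xi$ and $\xi+\zeta$ are uniform. For every fixed $\zeta$, this sum therefore differs from $\mathsf L\zeta$ in $O(\theta N)$ entries on average. One entry affects $U_1$ and $D$ by $O(1)$, so
\begin{equation}
|\bar U_1(\zeta)-U_1(\mathsf L\zeta)|+|\bar D(\zeta)-D(\mathsf L\zeta)|=O(\theta N)\qquad\text{for all }\zeta.
\label{eq:r2}
\end{equation}

\emph{Step 2: Eliminating $U_1$.}
The error in \eqref{eq:r2} is as large as the whole term $\theta\bar D$ in \eqref{eq:r0}, so we need an exact inequality. Consider the arrays $f(\xi)$, $f(\xi+\zeta)$ and $f(\xi+\one)$. On any track, their three pairwise Hamming distances add up to at most $2N$. On the base they add up to exactly $2N$. Hence
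\begin{equation}
\bar U_1(\zeta)+\bar U_1(\zeta+\one)+\bar U_1(\one)\le0.
\end{equation}
Adding the three corresponding cases of \eqref{eq:r0} yields $\bar D(\zeta)+\bar D(\zeta+\one)+\bar D(\one)\ge-3\theta N$. Complementing all the entries of an array leaves $D$ unchanged. Thus $D(\mathsf L(\zeta+\one))=D(\mathsf L\zeta)$ and $D(\mathsf L\one)=D(0)=0$. With \eqref{eq:r2}, this gives
\begin{equation}
U_2(\mathsf L\zeta)-U_3(\mathsf L\zeta)\ge-O(\theta N)\qquad\text{for all }\zeta.
\label{eq:r3}
\end{equation}

\emph{Step 3: The maps are close to permutations.}
For a slot $v$, put $b_v=\sum_tc_t(|\tau_t^{-1}(v)|-1)$. These integers sum to zero, and $U_1(\mathsf L\zeta)=\sum_{v:\zeta(v)=1}b_v$. Apply \eqref{eq:r1} and \eqref{eq:r2} to the indicator of $\{v:b_v<0\}$ to get $\sum_v|b_v|=O(\theta N)$. By \eqref{eq:digits1}, all but $O(\theta N)$ slots have exactly one preimage under every $\tau_t$.

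We can therefore turn each $\tau_t$ into a permutation by changing $O(\theta N)$ of its values, keeping $\tau_e$ as it is. This preserves \eqref{eq:r3} with a larger constant. From now on the $\tau_t$ are permutations. Define an $S$-graph on the slots by taking the pairs $\{\tau_{[s]}(i),\tau_{[s]}(i^*)\}$ as its $s$-edges.

\emph{Step 4: The tracks follow walks in this graph.}
A \emph{move} is a triple $(g,s,i)$, where $gs\in\Gc$ and $i$ is a slot. Its color is $s$, and its ends are $\tau_g(i)$ and $\tau_{gs}(i)$. It is a \emph{loop} if the ends coincide, and it is \emph{correct} if they form an $s$-edge.

Let $m_s\le k$ be the number of words in $\Gc$ that end in $s$. For a set $\pi$ of two slots, let $\nu_s(\pi)$ count the moves of color $s$ whose set of ends is $\pi$. Since the $\tau_t$ are permutations, $\nu_s(\pi)\le2m_s$. Say that $\zeta$ \emph{cuts} $\pi$ if it takes different values on the two slots. Then
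\begin{equation}
U_2(\mathsf L\zeta)=\sum_\pi a_\pi\ind[\zeta\text{ cuts }\pi],\qquad
a_\pi=\sum_sc'_s\Big(\nu_s(\pi)-2m_s\ind[\pi\text{ is an }s\text{-edge}]\Big).
\label{eq:api}
\end{equation}
There are $m_sN$ moves of color $s$ and $N/2$ edges of that color. If $N_{\rm loop}$ is the number of loops, it follows that
\begin{equation}
\sum_\pi a_\pi\le-N_{\rm loop}.
\label{eq:loops}
\end{equation}

Let $N_{\rm fail}$ count the pairs $(\kappa,i)$, with $\kappa\in\Kc$, such that $\tau_g(i)\ne i$ for every $g\in\kappa$. For uniform $\zeta$, each such pair contributes to $U_3(\mathsf L\zeta)$ with probability at least $2^{-k}$, and each $\pi$ is cut with probability $1/2$. Averaging \eqref{eq:r3} and using \eqref{eq:loops} gives
\begin{equation}
\tfrac12N_{\rm loop}+2^{-k}N_{\rm fail}=O(\theta N).
\label{eq:few}
\end{equation}

The sets $\pi$ with $a_\pi\ne0$ form a graph of maximum degree at most $2k$. A greedy matching $\mathcal M$ contains at least a fraction $1/(4k)$ of them. Choose $\zeta$ uniformly, subject to cutting $\pi\in\mathcal M$ if and only if $a_\pi<0$. Every $\pi\notin\mathcal M$ is still cut with probability $1/2$. Since the $a_\pi$ are integers,
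\begin{equation}
\EE\,U_2(\mathsf L\zeta)=\frac12\sum_\pi a_\pi-\frac12\sum_{\pi\in\mathcal M}|a_\pi|\le-\frac{|\mathcal M|}2.
\end{equation}
As $U_3\ge0$, \eqref{eq:r3} gives $|\mathcal M|=O(\theta N)$. So only $O(\theta N)$ sets $\pi$ have $a_\pi\ne0$, and each is the set of ends of at most $2k$ moves.

If $a_\pi=0$, then by \eqref{eq:digits2} every term of the sum defining $a_\pi$ in \eqref{eq:api} vanishes. In that case $\nu_s(\pi)>0$ implies that $\pi$ is an $s$-edge. Together with \eqref{eq:few}, this shows that all but $O(\theta N)$ moves are correct.

Discard the $O(\theta N)$ slots $i$ that appear in an incorrect move $(g,s,i)$ or in a pair counted by $N_{\rm fail}$. For every remaining slot, induction on the length of $g$ gives $\tau_g(i)=ig$ for all $g\in\Gc$. Each clause then contains a word with $ig=i$, so the vertex $i$ is satisfied. This completes the proof.

\end{document}
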